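# A sharp worst-case signal condition for sequential interaction group selection in high-dimensional interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential interaction group selection (SIGS) method of Luo and Chen (2021) searches over composite features $\{X_j,X_k,X_jX_k\}$ and then prunes their members. Its theory requires every nonzero coefficient to be of larger order than $\sqrt{s\ln p/n}$, where $s$ is the number of relevant features. We show that this order cannot be lowered. Whenever $p\ge n$, $s\to\infty$ and $s^4(\ln p)^3=o(n)$, we construct a model in which the group search, with probability tending to one, misses an interaction whose coefficient is a suitably chosen number of order $\sqrt{s\ln p/n}$. The model has bounded covariates and normal errors. It satisfies all the other conditions of Luo and Chen, as well as the irrepresentable condition. Under these conditions, a search without grouping needs only coefficients of larger order than $\sqrt{\ln p/n}$. We also prove a matching consistency theorem for SIGS with a larger pruning penalty. A change is needed, since the original penalty can be inconsistent even for a single main effect.

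**Key Words:** composite features, correlation search, extended BIC, irrepresentable condition, lower bound, selection bias.

## 1 Introduction

In genetic and medical studies, the effect of one covariate often depends on the level of another. A standard model for such data is

$$Y=\beta_0+\sum_{j=1}^p\beta_jX_j+\sum_{1\le j<k\le p}\theta_{jk}X_jX_k+\epsilon. \tag{1}$$

Following Luo and Chen (2021), we call each $X_j$ and each $X_jX_k$ a *simple feature*, and each triple $\{X_j,X_k,X_jX_k\}$ a *composite feature*. A simple feature $Z$ is *relevant* if its coefficient $\xi_Z$ is nonzero. Let $s_0$ be the set of relevant features, $s=|s_0|$ and $\xi_{\min}=\min_{Z\in s_0}|\xi_Z|$. For a sample of size $n$, put

$$\delta=\sqrt{\ln p/n}.$$

The SIGS method selects composite features by their multiple correlation with the current residual, and then selects among their members. Luo and Chen assume $\xi_{\min}/(\sqrt s\,\delta)\to\infty$. They list this among the conditions they regard as minimal, but give no lower bound.

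Earlier work on greedy selection suggests that the factor $\sqrt s$ might be an artifact. Under the irrepresentable condition, in the uniform form of Tropp (2004), Zhang (2009) showed that greedy least squares succeeds for coefficients above a constant multiple of $\delta$. Joseph (2013) obtained results of the same order for random designs. For disjoint groups of bounded size, the forward–backward method of Qian et al. (2019) also needs no factor $\sqrt s$. For overlapping groups, Huang et al. (2011) proved upper bounds on the error of a greedy method.

The closest lower bound that we know is that of Amiraz et al. (2021), for orthogonal matching pursuit under mutual incoherence. It concerns a mistake at the first step, and has order $\delta$ when incoherence holds with a fixed margin. Chen et al. (2026) show that variable selection becomes harder when the instance may depend on the observed design. In this article, the coefficients are fixed in advance and the errors are independent of the design.

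We prove that, for $p\ge n$, $s\to\infty$ and $s^4(\ln p)^3=o(n)$, the full order $\sqrt{s\ln p/n}$ is needed by SIGS in the worst case. This remains true under the irrepresentable condition, so the factor $\sqrt s$ is a cost of grouping. Irrelevant features enter the fit as companions of relevant ones, and they are chosen partly for their correlation with the errors. It is well known that selected variables absorb noise; see Fan et al. (2012). Our construction makes these biases accumulate in one direction, over a number of steps proportional to $s$, until they cancel a relevant feature.

Section 2 describes the method, the model and the results. All proofs are in the supplement that follows the references.

## 2 The signal strength required by sequential interaction group selection

Throughout, the observations are i.i.d. and $p\ge n$. The error is independent of the covariates, with mean zero and fixed variance $\sigma^2>0$. All fits include an intercept.

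### 2.1 The SIGS method and its passengers

Write $\langle\cdot,\cdot\rangle$ for sample covariance with divisor $n$. For a set $\mathcal A$ of simple features, let $r_{\mathcal A}$ be the least squares residual of $Y$ on $\mathcal A$, and let $g(Z)=\langle Z,r_{\mathcal A}\rangle$. The *score* of a composite feature $\mathcal Z$ with sample covariance matrix $\hat\Sigma_{\mathcal Z\mathcal Z}$ is

$$\hat R(\mathcal Z)=g(\mathcal Z)^\top\hat\Sigma_{\mathcal Z\mathcal Z}^{-1}g(\mathcal Z).$$

SIGS consists of two procedures. Each starts from $\mathcal A=\emptyset$, and stops when its proposed step fails to decrease $n\ln\langle r_{\mathcal A},r_{\mathcal A}\rangle$ plus a penalty.

**First procedure.** Propose the unselected composite feature with the largest score. If $\mathcal A$ is the union of $\ell$ selected composite features, the penalty is

$$|\mathcal A|\ln n+2\gamma\ln\binom N\ell,\qquad N=\binom p2,\quad\gamma=1-\frac{\ln n}{2\ln N}.$$

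Denote the final set of simple features by $\mathcal Z^*$.

**Second procedure.** Propose the unselected member of $\mathcal Z^*$ with the largest absolute correlation with the residual. The penalty is

$$|\mathcal A|\ln n+2\gamma'\ln\binom{|\mathcal Z^*|}{|\mathcal A|},\qquad\gamma'=1-\frac{\ln n}{2\ln|\mathcal Z^*|}. \tag{2}$$

We follow the accepted manuscript of Luo and Chen (2021). It prints the binomial coefficients without logarithms, which we read as a misprint for the extended BIC of Chen and Chen (2008).

By *modified SIGS* we mean the method with (2) replaced by $L|\mathcal A|\ln p$, for a constant $L$. By *ungrouped search* we mean the second procedure with this penalty, run on all simple features.

We call an irrelevant member of a selected composite feature a *passenger*. The second procedure can discard passengers, but it cannot recover a feature that they have hidden from the first.

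### 2.2 A least favorable model

Suppose that

$$s\to\infty,\qquad s^4(\ln p)^3/n\to0. \tag{3}$$

Set

$$m=\lfloor s/20\rfloor,\qquad M=s-2m-1,\qquad K=\lfloor p^{1/4}\rfloor,$$
$$\vartheta=0.9,\qquad\lambda=M^{-1/2},\qquad\tau=(1-\lambda^2-\vartheta^2/M)^{1/2}.$$

For $1\le j\le m$, let $\zeta_j=1$ and let $k$ range over $1,\dots,K$. For $m<j\le2m$, let $\zeta_j=-1$ and let $k$ take only the value 1.

Let $U_j$ $(1\le j\le2m)$, $A_i,B_i$ $(0\le i\le M)$ and $D_{jk}$ be independent uniform signs. Define

$$W_i=A_iB_i,\qquad\bar W=\frac1M\sum_{i=1}^MW_i,$$
$$F_{jk}=\vartheta\bar W+\zeta_j\lambda W_0+\tau D_{jk},\qquad V_{jk}=U_jF_{jk}.$$

The covariates are the $U_j,A_i,B_i,V_{jk}$, together with further independent uniform signs, called *free*, that bring the total to $p$. For large $n$, at most $sK\le\sqrt p$ covariates are not free. Both $W_i$ and $F_{jk}=U_jV_{jk}$ are interaction features.

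Let $\mu_K$ be the expected maximum of $K$ independent standard normal variables. The response is

$$Y=\omega\Big(\frac23\sum_{j=1}^{2m}U_j+\sum_{i=1}^MW_i\Big)+\xi_*W_0+\epsilon,\qquad\epsilon\sim N(0,1), \tag{4}$$

where

$$\omega=\sqrt{\delta/s},\qquad\xi_*=\frac{\lambda m\mu_K}{\tau\sqrt n}.$$

The idea is as follows. The term $\vartheta\bar W$ makes each $U_j$ enter together with some passenger $F_{jk}$. For $j\le m$, the search has $K$ choices, and takes one whose correlation with the errors is nearly maximal. Each such choice lowers the apparent effect of $W_0$ by about $\lambda\mu_K/\sqrt n$, and the total is about $\xi_*$. The passengers with $j>m$ have the opposite loading on $W_0$ and involve no choice. They cancel the population effect of the others on $W_0$, but not their selection bias.

### 2.3 The asymptotic properties of the two searches

Let $G(Z)$ and $R(\mathcal Z)$ be the population versions of $g(Z)$ and $\hat R(\mathcal Z)$, based on the best linear predictor of $Y$ from $\mathcal A$. Let $\Sigma$ be the covariance matrix of the simple features. The conditions of Luo and Chen are the following, with constants independent of $n$.

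**A1.** $s^3\ln p/n\to0$.

**A2.** The covariance matrix of any $3s$ or fewer simple features has its eigenvalues in $[\kappa^{-1},\kappa]$.

**A3.** For $t$ in a fixed neighborhood of zero, $E\exp(t\epsilon^2)$ and $E\exp\{t(Z-EZ)(Z'-EZ')\}$ are bounded uniformly over simple features $Z,Z'$.

**B1.** $\xi_{\min}/(\sqrt s\,\delta)\to\infty$.

**B2.** There is $q_1<1$ with the following property. If $\mathcal A$ is a union of composite features that each meet $s_0$, $|\mathcal A|\le3s$, and $T=s_0\setminus\mathcal A\ne\emptyset$, then

$$\max_{\mathcal Z\cap T=\emptyset}R(\mathcal Z)<q_1\max_{\mathcal Z\cap T\ne\emptyset}R(\mathcal Z).$$

**B3.** There is $q_2<1$ such that, for every $\mathcal A\subsetneq s_0$,

$$\max_{Z\notin s_0}|G(Z)|<q_2\max_{Z\in s_0\setminus\mathcal A}|G(Z)|.$$

We also consider the irrepresentable condition.

**IC.** There is $q<1$ such that $\|\Sigma_{s_0s_0}^{-1}\Sigma_{s_0Z}\|_1\le q$ for all $Z\notin s_0$.

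In B3 and IC, the features are scaled to unit variance, since the search ranks correlations. IC implies B3, because $G(Z)=\Sigma_{Zs_0}\Sigma_{s_0s_0}^{-1}G(s_0)$ when $\mathcal A\subset s_0$.

**Lemma 1.** *Assume (3). For large $n$, the covariates of model (4) have mean zero, variance one and absolute value at most 2. The model satisfies A1–A3, B2, B3 and IC, and*

$$\xi_{\min}=\xi_*\ge\frac1{30}\sqrt{\frac{s\ln p}{n}}.$$

Our main result is the following.

**Theorem 1.** *Assume (3). In model (4), with probability tending to one, the first procedure stops after accepting $s-1$ composite features, and $\mathcal Z^*$ contains none of $A_0,B_0,W_0$. Hence any method that selects a subset of $\mathcal Z^*$ recovers $s_0$ with probability tending to zero.*

The next theorem gives the matching upper bound and the comparison with ungrouped search. Parts (i) and (ii) are a corrected form of Theorem 1 of Luo and Chen (2021). Part (iii) transfers the result and argument of Zhang (2009) to the present setting.

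**Theorem 2.** *Assume A1–A3. Let $L$ be a sufficiently large constant, depending only on $\sigma$ and the constants in A2 and A3.*

*(i) Under B1 and B2, $P(s_0\subset\mathcal Z^*)\to1$.*

*(ii) Under B1–B3, modified SIGS selects exactly $s_0$ with probability tending to one.*

*(iii) Under IC and $\xi_{\min}/\delta\to\infty$, ungrouped search selects exactly $s_0$ with probability tending to one. In particular, it does so in model (4).*

Part (ii) is false with the original penalty (2), which takes no account of the search that produced $\mathcal Z^*$.

**Proposition 1.** *Let $p=n^2$, let the covariates be independent uniform signs, and let $Y=X_1+\epsilon$ with $\epsilon\sim N(0,1)$. Then A1–A3 and B1–B3 hold, but SIGS with penalty (2) selects an irrelevant feature with probability tending to one.*

We close with three remarks.

First, multiplying $Y$ by a constant does not change the selected features. Theorem 1 therefore gives, for every fixed $\sigma$, a failure with $\xi_{\min}\ge\sigma\sqrt s\,\delta/30$. So neither $s$ nor $\ln p$ in B1 can be replaced by a quantity of smaller order.

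Second, Theorem 1 does not depend on the defect in Proposition 1. No change to the second procedure can repair it.

Third, the bound is a worst-case statement. The coefficient $\xi_*$ is tuned to the design, and the proof allows it to move by $o(\delta)$. The range (3) is narrower than A1, and we make no claim about the necessity of A1, B2 or B3.

## Supplement: technical proofs

### S1 Preliminaries

By A3, Bernstein's inequality and a union bound, there is a constant $C$ such that, with probability tending to one,

$$|\langle Z,Z'\rangle-\operatorname{Cov}(Z,Z')|\le C\delta,\qquad|\langle Z,\epsilon\rangle|\le C\delta,\qquad|\langle\epsilon,\epsilon\rangle-\sigma^2|\le C\delta \tag{5}$$

for all simple features $Z,Z'$. In model (4), we include the $D_{jk}$ among these variables. We work on this event, and all order estimates are uniform over the features and sets concerned. Since $s\delta\to0$, the sample covariance matrices of at most $3s$ simple features have eigenvalues bounded away from zero and infinity.

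The *gain* of a step is the decrease in $n\ln\langle r_{\mathcal A},r_{\mathcal A}\rangle$, and its *cost* is the increase in the penalty. A step is accepted when its gain exceeds its cost. Adding a set $\mathcal N$ of new features decreases $\langle r_{\mathcal A},r_{\mathcal A}\rangle$ by

$$\Delta=g(\mathcal N)^\top\hat S^{-1}g(\mathcal N),\qquad\hat S=\hat\Sigma_{\mathcal N\mathcal N}-\hat\Sigma_{\mathcal N\mathcal A}\hat\Sigma_{\mathcal A\mathcal A}^{-1}\hat\Sigma_{\mathcal A\mathcal N}. \tag{6}$$

For a composite feature, $\Delta\ge\hat R$, because a full refit does at least as well as regressing $r_{\mathcal A}$ on that composite feature. Thus, in the first procedure,

$$\text{gain}\ge\frac{n\hat R}{\langle r_{\mathcal A},r_{\mathcal A}\rangle},\qquad\text{cost}\le3\ln n+2\ln N\le7\ln p. \tag{7}$$

**Lemma 2.** *Assume A1–A3 and $|\mathcal A\cup s_0|\le3s$. Put $T=s_0\setminus\mathcal A$ and $v=\|\xi_T\|_2$. Write $r_{\mathcal A}=\epsilon+\sum_{Z\in\mathcal A\cup s_0}c_ZZ$, up to a constant, so that $c_T=\xi_T$. Then*

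$$g(Z)=\langle Z,\epsilon\rangle+\sum_{Z'}c_{Z'}\operatorname{Cov}(Z,Z')+O(\sqrt s\,\delta v+s\delta^2), \tag{8}$$

$$g(Z)-G(Z)=O(s\delta v+\sqrt s\,\delta),\qquad\langle r_{\mathcal A},r_{\mathcal A}\rangle=\sigma^2+O(\delta+v^2). \tag{9}$$

*If $T\ne\emptyset$, then $\max_{Z\in T}|G(Z)|\ge v/(\kappa\sqrt{|T|})$.*

*Proof.* The normal equations give

$$c_{\mathcal A}=-\hat\Sigma_{\mathcal A\mathcal A}^{-1}\big(\hat\Sigma_{\mathcal AT}\xi_T+\langle\mathcal A,\epsilon\rangle\big).$$

Hence $\|c\|_2=O(v+\sqrt s\,\delta)$ and $\|c\|_1=O(\sqrt s\,v+s\delta)$. With (5), this proves (8) and the second part of (9).

Let $c^0$ be the population counterpart of $c$. Both $g$ and $G$ vanish on $\mathcal A$. By (8), the entries of $\Sigma_{\mathcal A\mathcal A}(c-c^0)_{\mathcal A}$ are therefore $O(\delta+\sqrt s\,\delta v)$. So $\|c-c^0\|_2=O(\sqrt s\,\delta+s\delta v)$. The first part of (9) follows from (8), A2 and the Cauchy–Schwarz inequality.

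Finally,

$$v^2/\kappa\le c^{0\top}\Sigma c^0=\sum_{Z\in T}\xi_ZG(Z)\le\sqrt{|T|}\,v\max_{Z\in T}|G(Z)|.\qquad\square$$

We also use three standard facts about centered Gaussian vectors (Boucheron et al., 2013; Vershynin, 2018).

* **(G1)** If $E(x_k-x_l)^2\le E(y_k-y_l)^2$ for all $k,l$, then $E\max_kx_k\le E\max_ky_k$. This is the Sudakov–Fernique inequality.
* **(G2)** $\operatorname{Var}(\max_kx_k)\le\max_k\operatorname{Var}(x_k)$.
* **(G3)** $\mu_K\sim\sqrt{2\ln K}$, and $P(\chi_3^2>x)=O(\sqrt x\,e^{-x/2})$ as $x\to\infty$.

### S2 Proof of Lemma 1

The means, variances and bounds of the covariates follow from their definitions, and so do A1 and A3. By (3), $\alpha:=s\sqrt\delta\to0$. We record that

$$\sqrt s\,\delta=\alpha\omega,\qquad\rho:=s\omega\delta=\frac{\delta^2}{\omega}=\frac{\alpha\delta}{\sqrt s}. \tag{10}$$

By (G3), $\xi_*^2\sim s\delta^2/720$. Thus $\xi_*=o(\omega)$, and the claim about $\xi_{\min}$ holds.

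**Covariances.** Let $\mathcal L$ be the linear span of the $W_i$ and $D_{jk}$. We need three facts.

* **(C1)** A covariate is uncorrelated with every other simple feature, except that $\operatorname{Cov}(V_{jk},V_{jl})=1-\tau^2=O(1/s)$ for $k\ne l$.
* **(C2)** Every simple feature other than the $W_i$ and $F_{jk}$ is uncorrelated with $\mathcal L$.
* **(C3)** Every composite feature has covariance matrix $\mathbf I+O(1/s)$. The matrix equals $\mathbf I$ unless both covariates are among the $V_{jk}$.

Reversing the signs of all $U_j,A_i,B_i$ and all free covariates preserves the distribution. It reverses every covariate, and fixes every interaction and every element of $\mathcal L$. So covariates are uncorrelated with interactions and with $\mathcal L$. The covariances between covariates follow directly from the definitions. This proves (C1).

An interaction that is odd in some $U_j$, or in a free covariate, is uncorrelated with $\mathcal L$. The same holds for a product of two of the $A_i,B_i$ that is not one of the $W_i$. The only remaining case of (C2) is $V_{jk}V_{jl}=F_{jk}F_{jl}$. Reversing all $A_i$ and all $D_{jk}$ fixes this product and reverses every element of $\mathcal L$. This proves (C2).

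Put $\Gamma_j=\vartheta\bar W+\zeta_j\lambda W_0$. For large $n$, $|\Gamma_j|\le1$ and $E\Gamma_j^2=1-\tau^2$. For distinct pairs $(j,k)$ and $(j',k')$,

$$E(V_{jk}V_{j'k'})^2=E(\Gamma_j^2+\tau^2)(\Gamma_{j'}^2+\tau^2)=1+O(1/s).$$

Every other interaction has mean zero and variance one. With (C1), this proves (C3).

**Condition A2.** Each simple feature has the form $\Pi\prod_{(j,k)\in\mathcal P}F_{jk}$. Here $|\mathcal P|\le2$, and $\Pi$ is a monomial in the $U_j,A_i,B_i$ and free covariates. Its leading term is

$$\tau^{|\mathcal P|}\,\Pi\prod_{(j,k)\in\mathcal P}D_{jk}.$$

The remainder has $L^2$ norm $O(s^{-1/2})$ and has lower degree in the $D_{jk}$. The leading monomials of distinct features are distinct and nonconstant, hence orthonormal. So, for a vector $x$ with at most $3s$ nonzero entries,

$$\operatorname{sd}\Big(\sum_Zx_ZZ\Big)\le\|x\|_2+O(s^{-1/2})\|x\|_1=O(\|x\|_2). \tag{11}$$

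For the lower bound, split $x=x_0+x_1+x_2$ according to $|\mathcal P|$, and split $f=\sum_Zx_ZZ=f_0+f_1+f_2$ accordingly. The monomials of $f$ with two factors $D_{jk}$ have coefficient vector $\tau^2x_2$. Hence $\tau^2\|x_2\|_2\le\operatorname{sd}(f)$, and (11) gives $\operatorname{sd}(f_0+f_1)=O(\operatorname{sd}(f))$.

The monomials of $f_0+f_1$ with one factor $D_{jk}$ similarly give $\tau\|x_1\|_2\le\operatorname{sd}(f_0+f_1)$. By (11) again, $\|x_0\|_2=\operatorname{sd}(f_0)=O(\operatorname{sd}(f))$. This proves A2.

**Conditions IC, B3 and B2.** We have $\Sigma_{s_0s_0}=\mathbf I$. The norm in IC is $\vartheta+\lambda\le0.91$ for $Z=F_{jk}$, and zero for all other irrelevant features. So IC and B3 hold.

Let $\mathcal A$ be any set of simple features with $T=s_0\setminus\mathcal A\ne\emptyset$. By (C1) and (C2), the population residual is the sum of $\epsilon$, a combination of the $U_j$, and a combination of the $W_i$ and those $F_{jk}$ that lie in $\mathcal A$. Thus $G$ vanishes except at the $U_j,W_i,F_{jk}$. These features are linearly independent, so the residual differs from $\epsilon$ and $G_{\max}:=\max_T|G|>0$.

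If $F_{jk}\in\mathcal A$, then $G(F_{jk})=0$. Otherwise, $D_{jk}$ is uncorrelated with the residual, so

$$|G(F_{jk})|=|\vartheta G(\bar W)+\zeta_j\lambda G(W_0)|\le0.91\,G_{\max}.$$

A composite feature disjoint from $T$ has $R=G(F_{jk})^2$ if it contains some $F_{jk}$, and $R=0$ otherwise. Some composite feature meeting $T$ has $R\ge G_{\max}^2$. Hence B2 holds with $q_1=0.9$. $\square$

### S3 Proof of Theorem 1

Call $\mathcal A$ *regular* if it is the union of

* one composite feature $\{U_j,V_{jk_j},F_{jk_j}\}$ for each $j$ in a set $J\subset\{1,\dots,2m\}$, and
* the composite features $\{A_i,B_i,W_i\}$ for $i$ in a set $\mathcal I\subset\{1,\dots,M\}$.

We show that the first procedure fills $J$, then fills $\mathcal I$, and then stops.

**Step 1. Residual covariances at a regular set.** Let $b_j=-c_{F_{jk_j}}$ be the fitted coefficient of $F_{jk_j}$. Put

$$t=|J|,\qquad d=\sum_{j\in J}\zeta_j,\qquad\phi=1-|\mathcal I|/M,$$
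$$g_0=g(W_0),\qquad\bar g=g(\bar W),\qquad h=\omega-\frac\vartheta M\sum_{j\in J}b_j.$$

Since $v\le\sqrt s\,\omega$, the remainder in (8) is $O(\rho)$. From (C1) and (C2), for $j\notin J$ and $i\in\{1,\dots,M\}\setminus\mathcal I$,

$$g(U_j)=\tfrac23\omega+O(\delta),\qquad g(W_i)=h+O(\delta),\qquad\bar g=\phi h+O(\delta). \tag{12}$$

The equation $g(V_{jk_j})=0$ and (8) give $c_{V_{jk_j}}=O(\delta)$. Hence every feature $Z\notin\mathcal A$ other than the $U_j,W_i,F_{jk}$ satisfies

$$g(Z)=\langle Z,\epsilon\rangle+O(\delta/s+\rho)=O(\delta). \tag{13}$$

Applying (8) to $D_{jk}$, and using the linearity of $g$, we obtain

$$g(F_{jk})=\vartheta\bar g+\zeta_j\lambda g_0+\tau\langle D_{jk},\epsilon\rangle+O(\rho),\qquad F_{jk}\notin\mathcal A. \tag{14}$$

For a selected $F_{jk_j}$, the left side is zero and the right side has the additional term $-\tau^2b_j$. Thus

$$\tau^2b_j=\vartheta\bar g+\zeta_j\lambda g_0+\tau\langle D_{jk_j},\epsilon\rangle+O(\rho).$$

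Also, by (8),

$$g_0=\xi_*-\lambda\sum_{j\in J}\zeta_jb_j+\langle W_0,\epsilon\rangle+O(\rho).$$

Substitute the expression for $b_j$ into those for $g_0$ and $h$. Since $\lambda t\rho=o(\delta)$, we get

$$\Big(1+\frac{t\lambda^2}{\tau^2}\Big)g_0=-\frac{\lambda\vartheta d\,\bar g}{\tau^2}+\xi_*-\frac\lambda\tau\sum_{j\in J}\zeta_j\langle D_{jk_j},\epsilon\rangle+\langle W_0,\epsilon\rangle+o(\delta), \tag{15}$$

$$\Big(1+\frac{\phi t\vartheta^2}{M\tau^2}\Big)h=\omega-\frac{\lambda\vartheta d\,g_0}{M\tau^2}+O(\delta). \tag{16}$$

The terms after the first on the right of (15) total $O(\sqrt s\,\delta)=O(\alpha\omega)$.

Let $\bar d=\lceil\sqrt{\alpha s}\,\rceil$, and suppose $|d|\le\bar d$. Then $\lambda d=o(1)$, and (15) gives $g_0=o(|h|+\omega)$. Since $t\vartheta^2/(M\tau^2)\le0.09+o(1)$, equations (16) and (14) yield

$$0.91\,\omega\le h\le(1+o(1))\omega,\qquad g_0=o(\omega),\qquad g(F_{jk})=\vartheta\phi h+o(\omega)\ \ (F_{jk}\notin\mathcal A). \tag{17}$$

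By (C3), $\hat R(\mathcal Z)=(1+o(1))\sum_{Z\in\mathcal Z}g(Z)^2$. For $\mathcal Z=\{U_j,V_{jk},F_{jk}\}$, the factor is $1+O(\delta)$.

By (9), $\langle r_{\mathcal A},r_{\mathcal A}\rangle=1+O(\delta)$. Since $n\omega^2/\ln p\to\infty$, (7) shows that a proposal with score at least $\omega^2/2$ is accepted.

**Step 2. The first $2m$ steps.** Suppose $\mathcal A$ is regular with $\mathcal I=\emptyset$, $t<2m$ and $|d|\le\bar d$. This holds initially. For $j\notin J$, the score of $\{U_j,V_{jk},F_{jk}\}$ is at least

$$\big\{4/9+(0.9\times0.91)^2-o(1)\big\}\omega^2>1.1\,\omega^2.$$

In any other composite feature, the members whose value of $g$ is not $o(\omega)$ are at most two $U_j$, or one $W_i$, or one $F_{jk}$. Its score is therefore at most $(1+o(1))\omega^2$. So the procedure accepts some $\{U_j,V_{jk},F_{jk}\}$ with $j\notin J$.

We next check that $|d|\le\bar d$ is preserved. Only the case $|d|=\bar d$ needs an argument. The first term on the right of (15) then has order $\bar d\omega/\sqrt s\ge\sqrt\alpha\,\omega$, so it dominates the others. Thus $g_0$ and $d$ have opposite signs, and $\lambda|g_0|/\delta\to\infty$ by (10).

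The competing scores are

$$\tfrac49\omega^2+(\vartheta\bar g+\zeta_j\lambda g_0)^2+O(\omega\delta).$$

An index with $\zeta_j=-\operatorname{sign}(d)$ has an advantage of $4\vartheta\bar g\lambda|g_0|$, which dominates $\omega\delta$. Such an index is still available, because $\sum_{j\notin J}\zeta_j=-d$. Hence $|d|$ decreases. By induction, the first $2m$ steps fill $J$.

It remains to identify the chosen $k_j$. For the chosen $j$, put $a=\vartheta\bar g+\zeta_j\lambda g_0$, which lies in $[0.8\,\omega,\omega]$. By (13) and (14), the score as a function of $k$ is

$$g(U_j)^2+a^2+2\tau a\langle D_{jk},\epsilon\rangle+O(\delta^2+\omega\rho+\delta\omega^2).$$

The remainder is $O(\omega\rho)$ by (10). Therefore, uniformly in $j$,

$$\langle D_{jk_j},\epsilon\rangle=\max_k\langle D_{jk},\epsilon\rangle+O(\rho). \tag{18}$$

**Step 3. The next $M$ steps.** Now $t=2m$ and $d=0$, so (17) continues to hold. For each unselected $i\ge1$, the score of $\{A_i,B_i,W_i\}$ is $(1+o(1))h^2$. Every other score is at most $(0.81+o(1))h^2$. Hence the next $M$ steps fill $\mathcal I$.

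After $2m+M=s-1$ steps, we have $|\mathcal A|=3s-3$, $T=\{W_0\}$ and $\bar g=0$.

**Step 4. The cancellation.** Define

$$Q=\sum_{j=1}^{2m}\zeta_j\max_k\langle D_{jk},\epsilon\rangle=\max_{l_1,\dots,l_{2m}}\Big\langle\sum_{j=1}^{2m}\zeta_jD_{jl_j},\epsilon\Big\rangle.$$

The two expressions agree because $k$ has only one value when $\zeta_j=-1$. The variable $Q$ does not depend on the path of the search.

Condition on covariates satisfying the first bound in (5). The variables $\langle D_{jk},\epsilon\rangle$ are then jointly Gaussian, and the difference of any two has variance $(2+O(\delta))/n$. Applying (G1) in both directions shows that the conditional mean of $Q$ is $(1+O(\delta))m\mu_K/\sqrt n$.

Each linear form in the second expression has variance $(2m+O(s^2\delta))/n$. So (G2) bounds the conditional variance of $Q$ by $O(s/n)$. Consequently,

$$\lambda Q/\tau=\xi_*+O(\xi_*\delta)+O_p(n^{-1/2})=\xi_*+o_p(\delta).$$

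The sample covariances of $\epsilon$ with $A_0,B_0,W_0$ and $\bar W$ are also $O_p(n^{-1/2})=o_p(\delta)$. Insert these estimates, (18) and $d=0$ into (15). We obtain

$$g(W_0)=o_p(\delta).$$

With (13) and (14), this gives

$$g(Z)=\langle Z,\epsilon\rangle+o_p(\delta)\quad\text{uniformly over }Z\notin\mathcal A. \tag{19}$$

**Step 5. Every further proposal is rejected.** Consider an unselected composite feature $\mathcal Z$ with $\nu\ge1$ new members. Since $2\gamma\ln N=2\ln N-\ln n$ and $s\le n^{1/4}$, its cost is

$$\nu\ln n+2\gamma\ln\frac{N-s+1}{s}\ge4\ln p+\Big(\nu-\frac32\Big)\ln n-O(1). \tag{20}$$

In particular, the cost is at least $3.5\ln p-O(1)$. By (6), (19) and A2, $\Delta=O(\delta^2)$ with probability tending to one. The gain is then $(1+O(\delta))n\Delta$.

Let $\chi(\mathcal Z)$ be the squared length of the projection of the error vector on the centered columns of $\mathcal Z$. Given the covariates, it has the $\chi_3^2$ distribution. By (G3) and a union bound, with probability tending to one,

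$$\chi(\mathcal Z)\le4\ln p+2\ln\ln p\quad\text{for all }\mathcal Z. \tag{21}$$

At most $p^{3/2}$ composite features involve a covariate that is not free. For these, the same argument gives $\chi(\mathcal Z)\le3\ln p+2\ln\ln p$. There are three cases.

*Case 1: $\mathcal Z=\{A_0,B_0,W_0\}$.* All three values of $g$ are $o_p(\delta)$. The matrix $\hat S^{-1}$ in (6) is bounded, since $|\mathcal A\cup\mathcal Z|=3s$. So the gain is $o_p(\ln p)$.

*Case 2: any other $\mathcal Z$ involving a covariate that is not free.* Each new member has covariance $O(1/s)$ with each member of $\mathcal A$. Since $\delta=o(1/s)$, we have $\hat S=\mathbf I+O(1/s)$. By (19), the gain is at most

$$(1+o(1))\chi(\mathcal Z)+o_p(\ln p)\le(3+o_p(1))\ln p.$$

*Case 3: both covariates are free.* Now $\nu=3$, the new members are uncorrelated with $\mathcal A\cup s_0$, and $\hat S=\mathbf I+O(\delta)$. Since $v=\xi_*=O(\sqrt s\,\delta)$, equation (8) gives $g(Z)=\langle Z,\epsilon\rangle+O(s\delta^2)$. By (21) and (3), the gain is at most

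$$\chi(\mathcal Z)+O(s\delta\ln p)\le4\ln p+\tfrac23\ln n+o(1).$$

By (20), the cost is at least $4\ln p+\frac32\ln n-O(1)$.

Thus, with probability tending to one, every gain is smaller than the corresponding cost. The procedure stops without $A_0$, $B_0$ or $W_0$. $\square$

### S4 Proof of Theorem 2

The procedures are invariant under rescaling of individual simple features, so we assume unit variances. When $T\ne\emptyset$, put $u=v/\sqrt{|T|}\ge\xi_{\min}$. Below, $c'$ denotes a positive constant that may change from line to line.

**(i)** Suppose that each accepted composite feature has contributed a new relevant feature, and that $T\ne\emptyset$. Then $|\mathcal A\cup s_0|\le3s$. By (9), A1 and B1,

$$\max_Z|g(Z)-G(Z)|=O(s^{3/2}\delta u+\sqrt s\,\delta)=o(u). \tag{22}$$

Hence $\hat R^{1/2}=(1+o(1))R^{1/2}+o(u)$ uniformly. By Lemma 2, some composite feature meeting $T$ has $R\ge c'u^2$. By B2, the proposed composite feature therefore meets $T$ and has score at least $c'u^2$. By (7) and (9), its gain is at least

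$$\frac{c'nu^2}{1+su^2}\ge\frac{c'}2\min(n\xi_{\min}^2,\,n/s). \tag{23}$$

This is of larger order than $\ln p$, so the step is accepted. Induction proves (i).

**(ii)** By (i), we may assume $s_0\subset\mathcal Z^*$. While $\mathcal A\subsetneq s_0$, (22), Lemma 2 and B3 show that the second procedure proposes a member of $T$ with $|g|\ge c'u$. The gain satisfies (23), so the proposal is accepted. The procedure thus reaches $\mathcal A=s_0$.

Let $\hat\xi$ be the least squares estimator on $s_0$. Given covariates satisfying the first bound in (5), each $\langle Z,r_{s_0}\rangle$ and each $\hat\xi_Z-\xi_Z$ is a linear form in the errors, with coefficient norm $O(n^{-1/2})$. The errors are independent and sub-Gaussian. So, with probability tending to one,

$$\max_Z|\langle Z,r_{s_0}\rangle|=O(\delta),\qquad\|\hat\xi-\xi\|_\infty=O(\delta). \tag{24}$$

By (6), (9) and A2, every further gain is $O(\ln p)$. It is smaller than the cost $L\ln p$ when $L$ is large.

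**(iii)** Let $\mathcal A\subsetneq s_0$. The vector $r_{\mathcal A}-r_{s_0}$ is a combination of the centered features in $s_0$, with coefficients $\hat\xi_T$ on $T$. By (24), $\|\hat\xi_T\|_2=(1+o(1))v$. The last argument of Lemma 2, applied to sample covariances, gives $\max_T|g|\ge c'u$.

For $Z\notin s_0$, put $a_Z=\Sigma_{s_0s_0}^{-1}\Sigma_{s_0Z}$, and let $\hat a_Z$ be its sample version. Then

$$g(Z)=\hat a_Z^\top g(s_0)+\langle Z,r_{s_0}\rangle.$$

By (5) and IC, the entries of $\hat\Sigma_{s_0Z}-\hat\Sigma_{s_0s_0}a_Z$ are $O(\delta)$. Hence $\|\hat a_Z-a_Z\|_1=O(s\delta)=o(1)$. Since $\delta=o(u)$, it follows that

$$|g(Z)|\le(q+o(1))\max_T|g|.$$

So a relevant feature is proposed, and it is accepted by (23). At $\mathcal A=s_0$, the search stops as in (ii). $\square$

### S5 Proof of Proposition 1

The simple features are bounded and orthonormal, $s=1$, and the left sides of B2 and B3 vanish. So all six conditions hold.

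At the first step, composite features containing $X_1$ have score $1+o(1)$, and the others have score $O(\delta^2)$. By (6) and (8) with $\mathcal A=\{X_1\}$, the score of $\{X_1,X_k,X_1X_k\}$ is

$$\frac{\langle X_1,Y\rangle^2}{\langle X_1,X_1\rangle}+\langle X_k,\epsilon\rangle^2+\langle X_1X_k,\epsilon\rangle^2+O(\delta^3).$$

By (G1)–(G3), $\max_{k\ge2}\langle X_k,\epsilon\rangle=(\sqrt2+o_p(1))\delta$. The accepted composite feature therefore has an irrelevant member $Z$ with

$$n\langle Z,\epsilon\rangle^2\ge(1-o_p(1))\ln p=(2-o_p(1))\ln n.$$

Any other composite feature has at least two new members, so it costs at least $4\ln p+\ln n-O(1)$. The bound (21) holds in this model too. By (6), (8) and (9), the gain is at most $4\ln p+2\ln\ln p+o(1)$. Hence the first procedure stops with $|\mathcal Z^*|=3$.

The second procedure first accepts $X_1$, with a gain of order $n$. Since $\binom32=\binom31$, its next step costs exactly $\ln n$. By (6) and (8), the gain of that step is at least $(2-o_p(1))\ln n$. So an irrelevant feature is accepted with probability tending to one. $\square$
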